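\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[margin=2.7cm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\dom}{{\rm dom\,}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\wto}{\rightharpoonup}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{fact}{Fact}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{algorithm}{Algorithm}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\title{\bf Deflected Subgradient Algorithms beyond Sharp Lagrangians}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We study augmented Lagrangian duality for nonsmooth, nonconvex problems in a reflexive Banach space, with multipliers in a Hilbert space. Burachik and Liu proved strong duality and convergence of a deflected subgradient method when the augmenting function dominates the multiplier term. That hypothesis excludes the quadratic augmented Lagrangian, and we remove it. We characterize the Lagrangians for which strong duality holds at every multiplier, and extend the method to all of them. Every weak accumulation point of the primal sequence is optimal, whether or not the dual problem is solvable. The penalty parameters are bounded if and only if a dual solution exists, and in that case the dual sequence converges strongly to one. Counterexamples show that the original updates do not suffice. Under the domination hypothesis, we prove that the original method needs neither deflection nor an upper bound on the step-size.
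\end{abstract}

\begin{quote}
{\em Key words}\/: {\sf Augmented Lagrangian; Banach space; Nonconvex optimization; Strong duality; Subgradient methods; Bounded penalty parameters.}

{\bf AMS subject classifications.} {\sf 49M29; 90C26; 90C46; 65K10.}
\end{quote}

\section{Introduction}

Augmented Lagrangians attach a concave dual problem to a nonconvex primal one. For the problem of minimizing $\varphi_0(x)$ subject to $h(x)=0$, the Lagrangians considered here have the form
\[
\varphi_0(x)-\la A(h(x)),y\ra+c\,\sigma(h(x)),
\]
where $y$ is the multiplier, $c\ge0$ is the penalty parameter, $A$ is a map, and $\sigma\ge0$ vanishes only at zero. With $A=I$, the choices $\sigma=\|\cdot\|$ and $\sigma=\frac12\|\cdot\|^2$ give the {\em sharp} and the {\em proximal} (quadratic) Lagrangian \cite[Chapter 11]{RW}. The Deflected Subgradient method (DSG) minimizes the Lagrangian at $(y_k,c_k)$, possibly inexactly, and uses the constraint residual $z_k$ to set
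\begin{equation}\label{eq:DSG}
y_{k+1}=y_k-s_kA(z_k),\qquad c_{k+1}=c_k+(1+\alpha_k)s_k\sigma(z_k).
\end{equation}
Here $s_k$ is the step-size and $\alpha_k$ is the deflection.

Gasimov \cite{Gas} introduced this method for the sharp Lagrangian in finite dimensions. Burachik, Gasimov, Ismayilova and Kaya \cite{BGIK} obtained convergence of an auxiliary primal sequence. Burachik, Iusem and Melo proved primal convergence even without dual solutions \cite{BIM10}, and carried the analysis to infinite dimensions \cite{BIM13}. The map $A$ goes back to Burachik and Kaya \cite{BK}.

The work closest to ours is that of Burachik and Liu \cite{BL}. For possibly non-coercive $\sigma$, they prove strong duality \cite[Theorem 3.1]{BL}, primal convergence \cite[Theorems 4.2 and 4.5]{BL} and strong dual convergence \cite[Theorem 4.4]{BL}. Their convergence theorems assume $\inf_k\alpha_k>0$, and their whole framework assumes
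\[
{\bf (A_0)}\qquad \|A(z)\|\le\sigma(z)\quad\text{for all } z.
\]
This condition excludes the proximal Lagrangian. It also implies that the dual function satisfies $q(0,c+\|y\|)\ge q(y,c)$, so a dual solution exists only if there is one with zero multiplier. Thus ${\bf (A_0)}$ rules out every situation in which a multiplier is needed to keep the penalty parameter finite.

Related results are known in other frameworks. Conditions for zero duality gap are given by Rockafellar \cite{Roc}, Burachik and Rubinov \cite{BR}, and Dolgopolik \cite{Dol}. Dual attainment for the sharp Lagrangian is studied by Peng et al.\ \cite{PKFY}. Dolgopolik also shows that, whatever the update rule, dual solvability is {\em necessary} for bounded multipliers and penalty parameters. In finite dimensions, Cordova, de Oliveira and Sagastiz\'abal \cite{COS} apply a bundle method to general augmented duals and recover primal solutions even if the dual has none. For smooth finite dimensional programs and the quadratic Lagrangian, Birgin, De Marchi and Mehlitz \cite[Theorem 3.5]{BDM} obtain optimality of primal accumulation points while allowing the multipliers to grow.

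We improve on \cite{BL} in the following ways.
\begin{itemize}
\item[(i)] We replace the assumptions on $(A,\sigma)$ by two weaker conditions, which are necessary and sufficient for strong duality to hold at every multiplier of every admissible problem (Theorem \ref{th:duality}).
\item[(ii)] For all these Lagrangians, a safeguarded DSG has only optimal primal accumulation points. Its penalty parameters are bounded exactly when the dual problem is solvable, and then the dual sequence converges strongly (Theorem \ref{th:main} and Corollary \ref{cor:main}). This is our main result. It needs no convexity and no constraint qualification, and the subproblem errors may tend to zero at any rate. In the setting of \cite{BL}, the parameters can be chosen so that the algorithm is exactly \eqref{eq:DSG}.
\item[(iii)] Under ${\bf (A_0)}$, the unmodified method \eqref{eq:DSG} converges for $\alpha_k\ge0$, including $\alpha_k\equiv0$, with arbitrarily large steps (Theorem \ref{th:nodefl}). The threshold zero is sharp.
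\item[(iv)] Let $A=I$ and $\sigma=\|\cdot\|^p/p$ with $p>1$. No choice of steps gives primal convergence of \eqref{eq:DSG} on all problems if $\{\alpha_k\}$ is bounded. Neither of our two modifications can be omitted from Theorem \ref{th:main} (Examples \ref{ex:primal} and \ref{ex:dual}).
\end{itemize}
To our knowledge, the combination of properties in (ii) is new even for the proximal Lagrangian.

Section \ref{sec:pre} lists the tools we quote. Section \ref{sec:PD} treats duality, and Section \ref{sec:alg} contains the algorithm, its analysis and the counterexamples. Section \ref{sec:end} concludes.

\section{Preliminaries}\label{sec:pre}

Throughout, $X$ is a real reflexive Banach space and $H$ is a real Hilbert space. We write $\wto$ for weak convergence, and w-lsc and w-usc for weak lower and upper semicontinuity. A weak accumulation point is the weak limit of a subsequence. The following facts are standard; see \cite{BC,Bre}.

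\begin{fact}\label{fact}
\begin{itemize}
\item[(a)] Weakly compact sets are bounded, and bounded sequences in $X$ or $H$ have weak accumulation points.
\item[(b)] A subset of $H$ on which every functional $\la\cdot,y\ra$ is bounded is bounded in norm.
\item[(c)] A convex lower semicontinuous function $H\to\R$ is continuous.
\item[(d)] If $E_k,e_k\ge0$, $E_{k+1}\le E_k+e_k$ and $\sum_ke_k<\infty$, then $\{E_k\}$ converges.
\item[(e)] {\rm (Opial)} A bounded sequence $\{y_k\}\subset H$ converges weakly if $\{\|y_k-\bar y\|\}$ converges for each of its weak accumulation points $\bar y$.
\end{itemize}
\end{fact}

The next result is needed only in Example \ref{ex:dual}.

\begin{theorem}[Hundal \cite{Hun}; see also \cite{BMR}]\label{th:hundal}
There are closed convex sets $C_0,C_1\subset\ell^2$ containing $0$, and a point $\xi_0\in C_0$, such that the sequence $\{\xi_k\}$ obtained by projecting successively onto $C_1,C_0,C_1,\dots$ does not converge strongly.
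\end{theorem}

\section{Primal and Dual Problems}\label{sec:PD}

\subsection{Theoretical Framework}

Let $\varphi:X\to\R\cup\{+\infty\}$ be proper. The primal problem is
\[
(P)\qquad \min_{x\in X}\ \varphi(x),
\]
and its optimal value is $M_P<+\infty$. We fix a {\em dualizing parameterization}, that is, a function $f:X\times H\to\R\cup\{+\infty\}$ with $f(\cdot,0)=\varphi$. Where stated, we impose the assumption made on $f$ in \cite{BL}.
\begin{itemize}
\item[\bf (H)] The function $f$ is w-lsc and weakly level-compact. The latter means that for all $\bar z\in H$ and $t\in\R$ there are a weak neighbourhood $U$ of $\bar z$ and a weakly compact set containing $\{x:f(x,z)\le t\}$ for all $z\in U$.
\end{itemize}
Let $A:H\to H$ satisfy $A(0)=0$, and let $\sigma:H\to[0,+\infty]$ vanish exactly at $0$. Put $Z:=\{z:\sigma(z)<+\infty\}$.

\begin{definition}[dual problem]
For $(y,c)\in H\times\R_+$ and $(x,z)\in X\times Z$, let
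\[
\Phi_{(y,c)}(x,z):=f(x,z)-\la A(z),y\ra+c\,\sigma(z),\qquad q(y,c):=\inf_{X\times Z}\Phi_{(y,c)}.
\]
The dual problem $(D)$ is to maximize $q$ over $H\times\R_+$. Its value is $M_D$ and its solution set is $S(D)$. For $r\ge0$, let
\[
X_r(y,c):=\{(x,z)\in X\times Z:\Phi_{(y,c)}(x,z)\le q(y,c)+r\}.
\]
\end{definition}

As in \cite{BL}, {\bf we always assume that $\dom q:=\{(y,c):q(y,c)>-\infty\}$ is nonempty.} Taking $z=0$ shows that $M_D\le M_P$, so both values are finite. The function $q$ is nondecreasing in $c$. It is w-usc, being an infimum of continuous affine functions.

Our conditions on the pair $(A,\sigma)$ are the following.
\begin{itemize}
\item[${\bf (A_*)}$] For each $y\in H$ there is $c\ge0$ such that $\la A(z),y\ra\le1+c\,\sigma(z)$ for all $z\in Z$.
\item[\bf (V)] If $\sigma(z_n)\to0$, then $z_n\wto0$.
\end{itemize}

\begin{lemma}[equivalent forms of ${\bf (A_*)}$]\label{lem:A}
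The following are equivalent.
\begin{itemize}
\item[(a)] Condition ${\bf (A_*)}$ holds.
\item[(b)] There is a continuous function $\Lambda:H\to\R_+$ such that
\begin{equation}\label{eq:Lambda}
\la A(z),y\ra\le1+\Lambda(y)\sigma(z)\qquad\text{for all } y\in H,\ z\in Z.
\end{equation}
\item[(c)] There is $C>0$ with $\|A(z)\|\le C(1+\sigma(z))$ on $Z$, and $\sigma(z_n)\to0$ implies $A(z_n)\wto0$.
\end{itemize}
\end{lemma}

\begin{proof}
Assume (a). Let $\Lambda(y)$ be the supremum of $0$ and the numbers $(\la A(z),y\ra-1)/\sigma(z)$ for $z\in Z\setminus\{0\}$. This function is finite, convex and lower semicontinuous, so Fact \ref{fact}(c) gives (b).

Assume (b). Applying \eqref{eq:Lambda} to $\pm ty$ with $t>0$, we get
\[
t\,|\la A(z),y\ra|\le1+\max\{\Lambda(ty),\Lambda(-ty)\}\,\sigma(z).
\]
With $t=1$, Fact \ref{fact}(b) shows that $A(z)/(1+\sigma(z))$ is bounded on $Z$. If $\sigma(z_n)\to0$, then $\limsup_n|\la A(z_n),y\ra|\le1/t$ for every $t>0$. This proves (c).

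Assume (c) and fix $y$. There is $\delta>0$ such that $\la A(z),y\ra\le1$ whenever $\sigma(z)\le\delta$. For the remaining $z\in Z$ we have $\la A(z),y\ra\le C\|y\|(1+1/\delta)\sigma(z)$. Hence (a) holds.
\end{proof}

\begin{remark}[scope of the assumptions]\label{rem:scope}
In \cite{BL}, $\sigma$ is w-lsc and $\{z:\sigma(z)\le K\}$ is bounded for some $K>0$. This implies {\bf (V)}, since a sequence with $\sigma(z_n)\to0$ is then bounded and can accumulate weakly only at $0$. Condition ${\bf (A_0)}$ gives \eqref{eq:Lambda} with $\Lambda=\|\cdot\|$. So our framework contains that of \cite{BL}, and we do not need the weak semicontinuity of $\la A(\cdot),y\ra$ assumed there.

With $A=I$, both ${\bf (A_*)}$ and {\bf (V)} also hold in the following cases.
\begin{itemize}
\item[(i)] $\sigma=\|\cdot\|^p/p$ with $p>1$. By Young's inequality we may take $\Lambda=\|\cdot\|^p$.
\item[(ii)] $H=\R^m$ and $\sigma$ is convex and lower semicontinuous, as in \cite[Chapter 11]{RW}. Here $\inf_{\|z\|\ge\varepsilon}\sigma(z)/\|z\|>0$ for each $\varepsilon>0$, so Lemma \ref{lem:A}(c) applies.
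\item[(iii)] $\sigma(z)=\|Tz\|+\max\{\|z\|-1,0\}$, where $T$ is linear, compact and injective. Again Lemma \ref{lem:A}(c) applies, although $\sigma$ tends to zero along orthonormal sequences.
\end{itemize}
\end{remark}

\subsection{Properties of the Primal--Dual Setting}

The next two lemmas adapt familiar arguments. In particular, describing $M_D$ by asymptotically feasible sequences follows \cite{Roc,Dol}.

\begin{lemma}[primal compactness]\label{lem:compact}
Assume {\bf (H)}. Let $z_n\wto0$ and $\limsup_nf(x_n,z_n)\le m\in\R$. Then $\{x_n\}$ is bounded, and each of its weak accumulation points $\bar x$ satisfies $\varphi(\bar x)\le m$. In particular, $M_P\le m$.
\end{lemma}

\begin{proof}
Apply level-compactness with $\bar z=0$ and $t=m+1$. A tail of $\{x_n\}$ lies in a weakly compact set, so the sequence is bounded and has weak accumulation points. Each of them satisfies $f(\bar x,0)\le m$ because $f$ is w-lsc.
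\end{proof}

\begin{lemma}[the dual value]\label{lem:value}
Assume ${\bf (A_*)}$.
\begin{itemize}
\item[(i)] If $\sigma(z_n)\to0$, then $\liminf_nf(x_n,z_n)\ge M_D$ for every sequence $\{x_n\}$.
\item[(ii)] For every $y\in H$ we have $\lim_{c\to\infty}q(y,c)=M_D$. Moreover, there is a sequence with $\sigma(z_n)\to0$ and $f(x_n,z_n)\to M_D$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Fix $(y,c)$. We have $q(y,c)\le f(x_n,z_n)-\la A(z_n),y\ra+c\sigma(z_n)$ for large $n$. The last two terms tend to zero by Lemma \ref{lem:A}(c). Take the lower limit in $n$, and then the supremum over $(y,c)$.

(ii) Pick $(\hat y,\hat c)\in\dom q$ and put $c':=\hat c+\Lambda(y-\hat y)$. By \eqref{eq:Lambda}, $q(y,c')\ge q(\hat y,\hat c)-1$. Hence $m:=\sup_cq(y,c)$ is finite, and $m\le M_D$. For integers $n>c'$, choose $(x_n,z_n)$ with $\Phi_{(y,n)}(x_n,z_n)\le m+1/n$. Then
\[
q(y,c')+(n-c')\sigma(z_n)\le m+1/n,
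\]
so $\sigma(z_n)\to0$. Also $f(x_n,z_n)\le m+1/n+\la A(z_n),y\ra$, and the right-hand side tends to $m$. By (i), $m=M_D$ and $f(x_n,z_n)\to M_D$.
\end{proof}

\begin{theorem}[characterization of strong duality]\label{th:duality}
For a pair $(A,\sigma)$, the following are equivalent.
\begin{itemize}
\item[(a)] Conditions ${\bf (A_*)}$ and {\bf (V)} hold.
\item[(b)] For every choice of $X$, $\varphi$ and $f$ satisfying {\bf (H)} and $\dom q\ne\emptyset$,
\[
\sup_{c\ge0}q(y,c)=M_D=M_P\qquad\text{for all } y\in H.
\]
\end{itemize}
\end{theorem}

\begin{proof}
Assume (a). The sequence in Lemma \ref{lem:value}(ii) satisfies $z_n\wto0$ by {\bf (V)}. Lemma \ref{lem:compact} gives $M_P\le M_D$, and (b) follows from Lemma \ref{lem:value}(ii).

Assume (b). For $u\in H$, take $X=\R$ and $f(x,z):=x^2-\min\{1,|\la z,u\ra|\}$. Then {\bf (H)} holds, $q(0,0)\ge-1$ and $M_P=0$. Take first $u=0$. By (b), each $y$ admits $c$ with $q(y,c)\ge-1$, which is ${\bf (A_*)}$. If {\bf (V)} fails, then after passing to a subsequence and scaling we find $u$ and $\{z_n\}$ with $\sigma(z_n)\to0$ and $|\la z_n,u\ra|\ge1$. For this $u$ we get $q(0,c)=-1$ for all $c$, contrary to (b).
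\end{proof}

\section{Safeguarded Deflected Subgradient Algorithm (SDSG)}\label{sec:alg}

In this section ${\bf (A_*)}$ holds, and $\Lambda$ is any function as in Lemma \ref{lem:A}(b). It depends only on $(A,\sigma)$, not on the problem. We abbreviate
\[
\Phi_k:=\Phi_{(y_k,c_k)},\quad q_k:=q(y_k,c_k),\quad f_k:=f(x_k,z_k),\quad a_k:=A(z_k),\quad \sigma_k:=\sigma(z_k).
\]

\subsection{Definition and Convergence Analysis}

We modify \eqref{eq:DSG} in two ways. First, the penalty parameter is kept above a level determined by the multiplier and by a counter $b_k$, which records how much the dual sequence has moved. For the proximal Lagrangian this enforces $\|y_k\|^2/c_k\to0$ when $c_k\to\infty$. Control of this kind is known from \cite{CGT,BDM}. The difficulty is to impose it without driving $c_k$ to infinity when $(D)$ is solvable.

Second, the multiplier receives a correction of norm at most $\mu$, where $\mu$ may be as small as we wish. The correction is a weighted sum of discrete {\em stop operators}. These operators and their energy inequality come from the theory of hysteresis \cite{Kre}. For $i\ge1$, let $P_i$ be the projection onto the closed ball in $H$ with centre $0$ and radius $1/i$.

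\begin{algorithm}[SDSG]\label{alg}\

\noindent{\bf Step 0.} Choose $(y_0,c_0)\in\dom q$, $\gamma>1$, $\mu\in[0,1]$ and $\{\alpha_k\}\subset[0,\alpha]$ for some $\alpha\ge0$. Choose tolerances $r_k\ge0$ with $r_k\to0$, and nondecreasing positive integers $m_k\to\infty$. Set $u_0:=y_0$, $b_0:=1$, $v_0^i:=0$ for all $i\ge1$, and $k:=0$.

\smallskip\noindent{\bf Step 1.} (Subproblem) Find $(x_k,z_k)\in X_{r_k}(y_k,c_k)$.

\smallskip\noindent{\bf Step 2.} (Multiplier) Choose $s_k\ge0$ and put $d_k:=-s_ka_k$. For $i\le m_k$ set
\[
v^i_{k+1}:=P_i(v^i_k+d_k),\qquad n^i_k:=v^i_k+d_k-v^i_{k+1},
\]
and for $i>m_k$ set $v^i_{k+1}:=n^i_k:=0$. Define
\[
u_{k+1}:=u_k+d_k,\qquad y_{k+1}:=u_{k+1}+\mu\sum_{i\ge1}2^{-i}v^i_{k+1},\qquad w_k:=\mu\sum_{i\ge1}\frac{2^{-i}}{i}\|n^i_k\|.
\]

\noindent{\bf Step 3.} (Penalty parameter) Define
\begin{align}
b_{k+1}&:=\max\big\{b_k+s_k\sigma_k+w_k,\ \|y_{k+1}-y_0\|\big\},\label{eq:b}\\
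c_{k+1}&:=\max\Big\{c_k+(1+\alpha_k)(b_{k+1}-b_k),\ \ c_0+\frac{\gamma}{b_{k+1}}\Lambda\big(b_{k+1}(y_{k+1}-y_0)\big)\Big\}.\label{eq:c}
\end{align}
Increase $k$ by one and return to Step 1.
\end{algorithm}

If $z_k=0$, then $\varphi(x_k)\le q_k+r_k$, so $x_k$ and $(y_k,c_k)$ are $r_k$-optimal and one may stop. For the analysis we let the algorithm run indefinitely. The choice $r_k=0$ is allowed whenever the subproblem has a minimizer.

We use two conditions on the steps. Section \ref{sec:steps} gives an explicit rule that always satisfies both.
\begin{itemize}
\item[${\bf (S_1)}$] If $\sum_ks_k\sigma_k<\infty$, then $\sigma_k\to0$.
\item[${\bf (S_2)}$] There are $R\ge0$ and a summable sequence $e_k\ge0$ such that $s_k^2\|a_k\|^2+s_kr_k\le Rs_k\sigma_k+e_k$ for all $k$.
\end{itemize}
The sequences $\{b_k\}$ and $\{c_k\}$ are nondecreasing, and \eqref{eq:b}--\eqref{eq:c} give
\begin{equation}\label{eq:basic}
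1+\sum_{j<k}(s_j\sigma_j+w_j)\le b_k\le1+c_k-c_0,\qquad\|y_k-y_0\|\le b_k.
\end{equation}

\begin{lemma}[well-definedness]\label{lem:lower}
Let $\kappa:=1-1/\gamma>0$. For all $k$ and all $(x,z)\in X\times Z$,
\begin{equation}\label{eq:lower}
\Phi_k(x,z)\ge\Phi_0(x,z)+\kappa(c_k-c_0)\sigma(z)-1/b_k.
\end{equation}
In particular $q_k\ge q_0-1$, so Step 1 can be performed whenever $r_k>0$.
\end{lemma}

\begin{proof}
The case $k=0$ is trivial. For $k\ge1$, apply \eqref{eq:Lambda} to $b_k(y_k-y_0)$, divide by $b_k$ and use \eqref{eq:c}. This gives
\[
\la A(z),y_k-y_0\ra\le1/b_k+\gamma^{-1}(c_k-c_0)\sigma(z),
\]
which implies \eqref{eq:lower}.
\end{proof}

The next estimate extends the Fej\'er-type inequality of \cite{BIM13,BL}. Its extra term $w_k$ is what will bound the counter $b_k$.

\begin{lemma}[energy estimate]\label{lem:energy}
Assume ${\bf (S_2)}$ and let $(\bar y,\bar c)\in S(D)$. Put
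\[
E_k:=\|u_k-\bar y\|^2+\mu\sum_{i\ge1}2^{-i}\|v^i_k\|^2.
\]
Then, for all $k$,
\begin{equation}\label{eq:energy}
E_{k+1}+2w_k+2(c_k-\bar c-R)s_k\sigma_k\le E_k+2e_k.
\end{equation}
\end{lemma}

\begin{proof}
Let $i\le m_k$. Either $n^i_k=0$, or $\|v^i_{k+1}\|=1/i$ and $n^i_k$ is a positive multiple of $v^i_{k+1}$. In both cases $\la v^i_{k+1},n^i_k\ra=\|n^i_k\|/i$. Since $v^i_{k+1}+n^i_k=v^i_k+d_k$, we obtain
\[
\|v^i_{k+1}\|^2+\frac2i\|n^i_k\|\le\|v^i_k\|^2+2\la d_k,v^i_k\ra+\|d_k\|^2.
\]
This also holds for $i>m_k$, where $v^i_k=v^i_{k+1}=n^i_k=0$. Multiply by $\mu2^{-i}$, sum over $i$, and add the identity
\[
\|u_{k+1}-\bar y\|^2=\|u_k-\bar y\|^2+2\la d_k,u_k-\bar y\ra+\|d_k\|^2.
\]
Because $\mu\le1$, the result is
\begin{equation}\label{eq:energy1}
E_{k+1}+2w_k\le E_k+2\la d_k,y_k-\bar y\ra+2s_k^2\|a_k\|^2.
\end{equation}
Next, Step 1 and the optimality of $(\bar y,\bar c)$ give
\begin{equation}\label{eq:cut}
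\Phi_k(x_k,z_k)\le q_k+r_k\le q(\bar y,\bar c)+r_k\le\Phi_{(\bar y,\bar c)}(x_k,z_k)+r_k.
\end{equation}
Cancel the finite number $f_k$ and multiply by $s_k$ to get
\[
\la d_k,y_k-\bar y\ra\le s_kr_k-(c_k-\bar c)s_k\sigma_k.
\]
Insert this in \eqref{eq:energy1} and apply ${\bf (S_2)}$.
\end{proof}

\begin{lemma}[convergence of the multipliers]\label{lem:cauchy}
If $\mu>0$ and $\{b_k\}$ is bounded, then $\{y_k\}$ converges strongly.
\end{lemma}

\begin{proof}
Fix $i$. By \eqref{eq:basic}, $\sum_j\|n^i_j\|\le i2^i\mu^{-1}\sum_jw_j<\infty$. If $m_k\ge i$ and $l>k$, then summing $d_j=v^i_{j+1}-v^i_j+n^i_j$ gives
\begin{equation}\label{eq:tele}
u_l-u_k=v^i_l-v^i_k+\sum_{j=k}^{l-1}n^i_j.
\end{equation}
Since $\|v^i_j\|\le1/i$ for all $j$, it follows that $\limsup_{k,l\to\infty}\|u_l-u_k\|\le2/i$. As $i$ is arbitrary, $\{u_k\}$ is a Cauchy sequence. By \eqref{eq:tele} again, $\{v^i_k\}_k$ is Cauchy for every $i$. The series $\sum_i2^{-i}v^i_k$ converges uniformly in $k$, so $\{y_k\}$ converges.
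\end{proof}

\begin{theorem}[primal and dual convergence]\label{th:main}
Assume ${\bf (A_*)}$, and run {\rm SDSG} with steps satisfying ${\bf (S_1)}$. Suppose that $\mu>0$, or that $\Lambda$ is bounded on bounded sets.
\begin{itemize}
\item[(i)] We have $\sigma(z_k)\to0$, $q_k\to M_D$ and $f(x_k,z_k)\to M_D$.
\item[(ii)] If {\bf (H)} and {\bf (V)} hold, then $M_D=M_P$, the sequence $\{x_k\}$ is bounded, and all its weak accumulation points solve $(P)$.
\item[(iii)] If $\{c_k\}$ is bounded, then $\{(y_k,c_k)\}$ is bounded and all its weak accumulation points lie in $S(D)$. If in addition $\mu>0$ or ${\bf (A_0)}$ holds, then this sequence converges strongly.
\item[(iv)] If ${\bf (S_2)}$ holds, then $\{c_k\}$ is bounded if and only if $S(D)\neq\emptyset$. In that case the whole dual sequence converges weakly to a dual solution, even when $\mu=0$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) We distinguish two cases.

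{\em Case 1: $b_k\to\infty$.} Then $c_k\to\infty$ by \eqref{eq:basic}. Taking infima in \eqref{eq:lower} gives
\[
M_D\ge q_k\ge q\big(y_0,c_0+\kappa(c_k-c_0)\big)-1/b_k,
\]
so $q_k\to M_D$ by Lemma \ref{lem:value}(ii). Evaluating \eqref{eq:lower} at $(x_k,z_k)$ gives
\begin{equation}\label{eq:case1}
\Phi_0(x_k,z_k)+\kappa(c_k-c_0)\sigma_k\le M_D+r_k+1/b_k.
\end{equation}
Since $\Phi_0\ge q_0$, we get $\sigma_k\to0$. Then $a_k\wto0$ by Lemma \ref{lem:A}(c), and so $\Phi_0(x_k,z_k)-f_k\to0$. Now \eqref{eq:case1} yields $\limsup_kf_k\le M_D$, and Lemma \ref{lem:value}(i) yields $f_k\to M_D$.

{\em Case 2: $\{b_k\}$ is bounded.} Then $\{b_k\}$ converges. By \eqref{eq:basic}, $\{y_k\}$ is bounded and $\sum_ks_k\sigma_k<\infty$. Hence $\sigma_k\to0$ by ${\bf (S_1)}$, and $a_k\wto0$. We claim that
\begin{equation}\label{eq:claim}
\sup_k\Lambda\big(b_k(y_k-y_0)\big)<\infty\qquad\text{and}\qquad\la a_k,y_k\ra\to0.
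\end{equation}
If $\mu>0$, then $\{y_k\}$ converges strongly by Lemma \ref{lem:cauchy}. The claim then follows from the continuity of $\Lambda$ and from $a_k\wto0$. If $\Lambda$ is bounded on bounded sets, the first assertion is immediate. Moreover, \eqref{eq:Lambda} gives
\[
t\|a_k\|\le1+\sigma_k\sup_{\|y\|\le t}\Lambda(y)\qquad\text{for all } t>0.
\]
Thus $\|a_k\|\to0$, and the second assertion follows as well.

By \eqref{eq:claim}, the second entries of the maximum in \eqref{eq:c} are bounded by some $\Theta\ge c_0$. Induction gives $c_k\le\Theta+(1+\alpha)(b_k-1)$, so $\{c_k\}$ is bounded. Step 1 says that
\[
0\le f_k-\la a_k,y_k\ra+c_k\sigma_k-q_k\le r_k,
\]
and therefore $f_k-q_k\to0$. We have $q_k\le M_D$, while $\liminf_kf_k\ge M_D$ by Lemma \ref{lem:value}(i). So both sequences tend to $M_D$.

This proves (i). It also shows that $\{c_k\}$ is bounded exactly in Case 2.

(ii) By (i) and {\bf (V)}, $z_k\wto0$. Apply Lemma \ref{lem:compact} with $m=M_D$, and recall that $M_D\le M_P$.

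(iii) We are in Case 2, so the dual sequence is bounded. Its weak accumulation points are dual solutions because $q$ is w-usc and $q_k\to M_D$. The monotone sequence $\{c_k\}$ converges. If $\mu>0$, then $\{y_k\}$ converges strongly by Lemma \ref{lem:cauchy}. If $\mu=0$ and ${\bf (A_0)}$ holds, then $\sum_k\|y_{k+1}-y_k\|\le\sum_ks_k\sigma_k<\infty$, with the same conclusion.

(iv) If $\{c_k\}$ is bounded, then $S(D)\ne\emptyset$ by (iii). Conversely, let $(\bar y,\bar c)\in S(D)$ and suppose that Case 1 occurs. For large $k$ we have $c_k\ge\bar c+R+1$, so \eqref{eq:energy} gives
\[
E_{k+1}+2(s_k\sigma_k+w_k)\le E_k+2e_k.
\]
Hence $\{E_k\}$ is bounded and $\sum_k(s_k\sigma_k+w_k)<\infty$. Since $\|y_k-u_k\|\le1$, the sequence $\{y_k\}$ is bounded. Induction in \eqref{eq:b} now gives
\[
b_k\le1+\sup_j\|y_j-y_0\|+\sum_{j<k}(s_j\sigma_j+w_j).
\]
The right-hand side is bounded, which contradicts Case 1. So Case 2 occurs and $\{c_k\}$ is bounded.

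By (iii), it remains to prove weak convergence when $\mu=0$. Let $\bar c:=\lim_kc_k$, and let $\bar y$ be any weak accumulation point of $\{y_k\}$. Then $(\bar y,\bar c)\in S(D)$, and \eqref{eq:energy} implies
\[
\|y_{k+1}-\bar y\|^2\le\|y_k-\bar y\|^2+2(\bar c+R)s_k\sigma_k+2e_k.
\]
The last two terms are summable. Parts (d) and (e) of Fact \ref{fact} complete the proof.
\end{proof}

\subsection{Choices of Step-size}\label{sec:steps}

Fix $\eta>0$ and define
\begin{equation}\label{eq:step}
s_k:=\frac{\eta\,\sigma_k}{\sigma_k+\|a_k\|^2}\quad\text{if }\sigma_k>r_k,\qquad s_k:=0\quad\text{otherwise}.
\end{equation}
For the proximal Lagrangian, every nonzero step equals $\eta/3$.

\begin{corollary}[convergence with an explicit step]\label{cor:main}
Assume {\bf (H)}, ${\bf (A_*)}$ and {\bf (V)}. Run {\rm SDSG} with $\mu>0$, the step \eqref{eq:step} and any tolerances $r_k\to0$. Then $q_k\to M_P$, the sequence $\{x_k\}$ is bounded, and all its weak accumulation points solve $(P)$. Moreover, the following are equivalent:
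\begin{itemize}
\item[(a)] $S(D)\ne\emptyset$;
\item[(b)] $\{c_k\}$ is bounded;
\item[(c)] $\{(y_k,c_k)\}$ converges strongly to a dual solution.
\end{itemize}
\end{corollary}

\begin{proof}
We have $s_k\|a_k\|^2\le\eta\sigma_k$ and $s_kr_k\le s_k\sigma_k$. So ${\bf (S_2)}$ holds with $R=\eta+1$ and $e_k=0$. Let $\delta>0$ and let $C$ be as in Lemma \ref{lem:A}(c). If $\sigma_k\ge\delta>r_k$, then
\[
s_k\sigma_k\ge\frac{\eta}{1/\delta+C^2(1+1/\delta)^2}.
\]
When $\sum_ks_k\sigma_k<\infty$, this happens only finitely often. Since $r_k\to0$, condition ${\bf (S_1)}$ follows. Now apply Theorem \ref{th:main}.
\end{proof}

\begin{remark}[the setting of \cite{BL}]\label{rem:recover}
Assume {\bf (H)}, ${\bf (A_0)}$ and $\alpha_k\ge\bar\alpha>0$. Take $\Lambda=\|\cdot\|$, $\mu=0$ and $\gamma=1+\bar\alpha$. Since $\|y_k-y_0\|\le\sum_{j<k}s_j\sigma_j$, the maxima in \eqref{eq:b} and \eqref{eq:c} are attained by their first entries. Thus SDSG is exactly \eqref{eq:DSG}. Consider an infinite run as in \cite{BL}, where $z_k\ne0$ for all $k$.

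The rule DSG-2 of \cite{BL} has $\sum_ks_k\sigma_k=\infty$, so ${\bf (S_1)}$ holds vacuously. The rule DSG-1 has $s_k\ge\min\{\eta,\|a_k\|+\|z_k\|\}$. To check ${\bf (S_1)}$ for it, suppose that $\sum_ks_k\sigma_k<\infty$ and that $\sigma_k\ge\delta>0$ along a subsequence. Along it $s_k\to0$, and hence $a_k\to0$ and $z_k\to0$. As $\{y_k\}$ is bounded and $c_k\ge c_1>0$, the subsequence satisfies $\limsup f_k\le M_P-c_1\delta$. This contradicts Lemma \ref{lem:compact}.

Finally, under the hypotheses of \cite[Theorem 4.4(ii)]{BL}, the sequence $\{s_k\sigma_k\}$ is bounded and $r_k=O(\sigma_k)$, so ${\bf (S_2)}$ holds. Theorem \ref{th:main} therefore contains the convergence statements of \cite[Theorems 4.2, 4.4 and 4.5]{BL}.
\end{remark}

\subsection{DSG without Deflection}

Under ${\bf (A_0)}$, the original iteration converges even when it is a plain supergradient method.

\begin{theorem}[no deflection is needed]\label{th:nodefl}
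Assume ${\bf (A_0)}$. Let $(y_0,c_0)\in\dom q$ and $(x_k,z_k)\in X_{r_k}(y_k,c_k)$ with $r_k\to0$. Update by \eqref{eq:DSG} with $0\le\alpha_k\le\alpha$ and $s_k\ge0$, where $s_k\sigma_k\ge\eta\min\{\sigma_k,1\}$ for some $\eta>0$. Then conclusions (i) and (ii) of Theorem \ref{th:main} hold.

If also $s_kr_k\le Rs_k\sigma_k+e_k$ for some $R\ge0$ and some summable $e_k\ge0$, then statements (a), (b) and (c) of Corollary \ref{cor:main} are equivalent.
\end{theorem}

\begin{proof}
Write $t_k:=s_k\sigma_k$, $\tilde y_k:=y_k-y_0$, $\tilde c_k:=c_k-c_0$ and $h_k:=\tilde c_k-\|\tilde y_k\|$. By ${\bf (A_0)}$,
\[
\|y_{k+1}-y_k\|\le t_k\le c_{k+1}-c_k.
\]
So $\{h_k\}$ is nondecreasing with $h_0=0$, and $\Phi_k\ge\Phi_0+h_k\sigma\ge\Phi_0$. Put
\[
\Delta_k:=\Phi_k(x_k,z_k)-\Phi_0(x_k,z_k)=\tilde c_k\sigma_k-\la a_k,\tilde y_k\ra\ge h_k\sigma_k.
\]
For $B>0$, let $J_B:=\{k:\sigma_k>0,\ \Delta_k\le B\sigma_k\}$. We claim that
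\begin{equation}\label{eq:J}
\sum_{k\in J_B}t_k<\infty\qquad\text{for every } B>0.
\end{equation}

Suppose that the sum diverges. Then $J_B$ is infinite and $\tilde c_k\to\infty$. We have $h_k\le B$ on $J_B$, and hence for all $k$ by monotonicity. Take $k\in J_B$ with $\tilde c_k\ge B+1$, and set $g:=a_k/\sigma_k$ and $\tau:=\min\{t_k,1\}$. Then $\|g\|\le1$ and $\la g,\tilde y_k\ra\ge\tilde c_k-B\ge1$, so
\[
\|\tilde y_k-\tau g\|^2\le\|\tilde y_k\|^2-2\tau+\tau^2\le\|\tilde y_k\|^2.
\]
Consequently $\|\tilde y_{k+1}\|=\|\tilde y_k-t_kg\|\le\|\tilde y_k\|+t_k-\tau$, which gives $h_{k+1}\ge h_k+\min\{t_k,1\}$. The sum of $\min\{t_k,1\}$ over $J_B$ also diverges, so $h_k\to\infty$. This contradiction proves \eqref{eq:J}.

We have $\Delta_k\le K:=1+M_D-q_0+\sup_jr_j$. For $\delta>0$, every $k$ with $\sigma_k\ge\delta$ lies in $J_{K/\delta}$ and has $t_k\ge\eta\min\{\delta,1\}$. By \eqref{eq:J}, there are only finitely many such $k$. Thus $\sigma_k\to0$ and $\Phi_0(x_k,z_k)-f_k\to0$. Since
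\[
\Phi_0(x_k,z_k)\le q_k+r_k\le M_D+r_k,
\]
Lemma \ref{lem:value}(i) gives $f_k\to M_D$ and $q_k\to M_D$. This is conclusion (i), and (ii) follows from Lemma \ref{lem:compact} as before.

Now assume the condition on $r_k$, and let $(\bar y,\bar c)\in S(D)$. Inequality \eqref{eq:cut} still holds, and with ${\bf (A_0)}$ it gives
\[
\Delta_k\le(\bar c+\|\bar y-y_0\|)\sigma_k+r_k.
\]
If $t_k>e_k$, then $s_k,\sigma_k>0$ and $r_k\le(R+1)\sigma_k$. Such $k$ belong to $J_B$ with $B=\bar c+\|\bar y-y_0\|+R+1$. The remaining $t_k$ have sum at most $\sum_ke_k$. So $\sum_kt_k<\infty$, and (a) implies (b).

If (b) holds, then $\sum_k\|y_{k+1}-y_k\|\le\sum_kt_k<\infty$, so the dual sequence converges strongly. Its limit is a dual solution because $q$ is w-usc and $q_k\to M_D$. Thus (b) implies (c), and clearly (c) implies (a).
\end{proof}

\subsection{Counterexamples}

In both examples $A=I$, $\sigma=\|\cdot\|^p/p$ and $r_k=0$. The first shows that the penalty update in \eqref{eq:DSG} must be changed when $p>1$. It also shows that Theorem \ref{th:nodefl} fails for every constant deflection in $[-1,0)$.

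\begin{example}[failure of primal convergence]\label{ex:primal}
Let $X=H=\R$. Set $f(z,z):=-\sqrt z$ for $0\le z\le1$, $f(-1,-1):=0$, and $f:=+\infty$ elsewhere. Then {\bf (H)} holds, $q$ is finite everywhere, and $x=0$ is the only feasible point of $(P)$. Run \eqref{eq:DSG} from any starting point, with arbitrary $s_k\ge0$ and $\alpha_k\in[-1,\alpha]$. Suppose that $p>1$, or that $p=1$ and $\limsup_k\alpha_k<0$. We show that $\{x_k\}$ has an infeasible accumulation point.

Since $x_k=z_k\in[-1,1]$, it suffices to rule out $z_k\to0$. Suppose that $z_k\to0$. The right derivative of $-\sqrt z$ at $0$ is $-\infty$, so $z_k\ne0$. Thus, for large $k$, we have $z_k\in(0,1)$ and
\[
\frac1{2\sqrt{z_k}}=-y_k+c_kz_k^{p-1}.
\]
If $\sum_ks_k|z_k|<\infty$, then $\{y_k\}$ and $\{c_k\}$ are bounded, which contradicts this identity. Hence $y_k\to-\infty$. By the assumption on $p$ and $\alpha_k$, there is $\theta\in(0,1)$ such that, for large $k$,
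\[
c_{k+1}-c_k=(1+\alpha_k)\frac{z_k^{p-1}}p\,(y_k-y_{k+1})\le\theta(y_k-y_{k+1}).
\]
So $c_k+\theta y_k$ is bounded above, and
\[
q_k\le\Phi_k(-1,-1)=y_k+c_k/p\le y_k+c_k\to-\infty.
\]
However, $q_k=\Phi_k(z_k,z_k)\ge-1$ once $y_k\le0$ and $z_k\in(0,1)$. This is a contradiction.
\end{example}

The second example shows that, for every $p>1$, the weak convergence in Theorem \ref{th:main}(iv) need not be strong when $\mu=0$. Transferring Hundal's example to other algorithms is an idea taken from \cite{BMR}.

\begin{example}[failure of strong dual convergence]\label{ex:dual}
Let $p>1$, $X=\R$ and $H=\ell^2$. Take $C_0$, $C_1$ and $\{\xi_k\}$ from Theorem \ref{th:hundal}, and put $\delta_k:=\|\xi_{k+1}-\xi_k\|$. Each $\delta_k$ is positive, since otherwise the sequence would become constant. As $0\in C_0\cap C_1$, we have $\delta_k^2\le\|\xi_k\|^2-\|\xi_{k+1}\|^2$, so $\sum_k\delta_k^2<\infty$. Define
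\[
\psi_j(z):=\sup_{v\in C_j}\la z,v\ra\ge0,\qquad f(x,z):=x^2+\min\{\psi_0(z),\psi_1(z)\}.
\]
Then {\bf (H)} holds and $q(0,0)=0=M_P$, so $S(D)\ne\emptyset$.

Let $y'$ be the projection of a point $y$ onto $C_j$, and let $\delta:=\|y-y'\|$. Then $\psi_j(z)-\la z,y\ra\ge-\delta\|z\|$, with equality for nonnegative multiples $z$ of $y-y'$. So for $c>0$, the function $\psi_j-\la\cdot,y\ra+c\sigma$ is minimized by the nonnegative multiple with $c\|z\|^{p-1}=\delta$. The minimum is zero if $y\in C_j$ and negative otherwise.

Run SDSG with $\mu=0$, $\Lambda=\|\cdot\|^p$, $y_0=\xi_0$ and $c_0>0$. If $y_k=\xi_k$, then $y_k$ lies in one of the two sets, and its projection onto the other is $\xi_{k+1}$. So Step 1 is solved by $x_k=0$ and the positive multiple $z_k$ of $\xi_k-\xi_{k+1}$ with $c_k\|z_k\|^{p-1}=\delta_k$. The step $s_k:=\delta_k/\|z_k\|$ then gives $y_{k+1}=\xi_{k+1}$. For $p=2$ this is the classical step $s_k=c_k$.

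Condition ${\bf (S_2)}$ holds with $R=0$ and $e_k=\delta_k^2$. Condition ${\bf (S_1)}$ holds because $\|z_k\|^{p-1}\le\delta_k/c_0\to0$. Yet $y_k=\xi_k$ does not converge strongly.
\end{example}

\section{Concluding Remarks}\label{sec:end}

The strong duality, primal convergence and strong dual convergence proved in \cite{BL} under ${\bf (A_0)}$ extend, with a safeguarded algorithm, to every pair $(A,\sigma)$ satisfying ${\bf (A_*)}$ and {\bf (V)}. This class includes the proximal Lagrangian, and it is the largest possible in the sense of Theorem \ref{th:duality}. Within it, existence of a dual solution is by itself enough to keep the penalty parameters bounded.

As in \cite{BL}, each iteration requires one approximate global minimization. The multiplier correction stores $m_k$ additional vectors, where $m_k$ may grow arbitrarily slowly. When $H$ is finite dimensional it can be omitted, since $\Lambda$ is then bounded on bounded sets and weak convergence is strong. We do not know whether a fixed number of stored vectors suffices in infinite dimensions.

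\begin{thebibliography}{99}

\bibitem{BC} H.H. Bauschke and P.L. Combettes, \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}, second edition, Springer, 2017.

\bibitem{BMR} H.H. Bauschke, E. Matou\v skov\'a and S. Reich, Projection and proximal point methods: convergence results and counterexamples, \emph{Nonlinear Anal.}, \textbf{56}: 715--738 (2004).

\bibitem{BDM} E.G. Birgin, A. De Marchi and P. Mehlitz, Elastically safeguarded augmented Lagrangian methods, arXiv:2607.02697 (2026).

\bibitem{Bre} H. Brezis, \emph{Functional Analysis, Sobolev Spaces and Partial Differential Equations}, Springer, 2011.

\bibitem{BGIK} R.S. Burachik, R.N. Gasimov, N.A. Ismayilova and C.Y. Kaya, On a modified subgradient algorithm for dual problems via sharp augmented Lagrangian, \emph{J. Global Optim.}, \textbf{34}: 55--78 (2006).

\bibitem{BIM10} R.S. Burachik, A.N. Iusem and J.G. Melo, A primal dual modified subgradient algorithm with sharp Lagrangian, \emph{J. Global Optim.}, \textbf{46}: 347--361 (2010).

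\bibitem{BIM13} R.S. Burachik, A.N. Iusem and J.G. Melo, An inexact modified subgradient algorithm for primal--dual problems via augmented Lagrangians, \emph{J. Optim. Theory Appl.}, \textbf{157}: 108--131 (2013).

\bibitem{BK} R.S. Burachik and C.Y. Kaya, A deflected subgradient method using a general augmented Lagrangian duality with implications on penalty methods, in \emph{Variational Analysis and Generalized Differentiation in Optimization and Control}, Springer, 109--132 (2010).

\bibitem{BL} R.S. Burachik and X. Liu, An inexact deflected subgradient algorithm in infinite dimensional spaces, arXiv:2302.02072 (2023).

\bibitem{BR} R.S. Burachik and A.M. Rubinov, Abstract convexity and augmented Lagrangians, \emph{SIAM J. Optim.}, \textbf{18}: 413--436 (2007).

\bibitem{CGT} A.R. Conn, N.I.M. Gould and Ph.L. Toint, A globally convergent augmented Lagrangian algorithm for optimization with general constraints and simple bounds, \emph{SIAM J. Numer. Anal.}, \textbf{28}: 545--572 (1991).

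\bibitem{COS} M. Cordova, W. de Oliveira and C. Sagastiz\'abal, Revisiting augmented Lagrangian duals, \emph{Math. Program.}, \textbf{196}: 235--277 (2022).

\bibitem{Dol} M.V. Dolgopolik, Convergence analysis of primal-dual augmented Lagrangian methods and duality theory, arXiv:2409.13974 (2024).

\bibitem{Gas} R.N. Gasimov, Augmented Lagrangian duality and nondifferentiable optimization methods in nonconvex programming, \emph{J. Global Optim.}, \textbf{24}: 187--203 (2002).

\bibitem{Hun} H.S. Hundal, An alternating projection that does not converge in norm, \emph{Nonlinear Anal.}, \textbf{57}: 35--61 (2004).

\bibitem{Kre} P. Krej\v c\'{\i}, \emph{Hysteresis, Convexity and Dissipation in Hyperbolic Equations}, Gakk\=otosho, Tokyo, 1996.

\bibitem{PKFY} J.-W. Peng, R. Kasimbeyli, F. Flores-Baz\'an and J.-C. Yao, Strong duality in nonconvex constrained programming via image space analysis and nonlinear cone separation, arXiv:2612.34844 (2026).

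\bibitem{Roc} R.T. Rockafellar, Augmented Lagrange multiplier functions and duality in nonconvex programming, \emph{SIAM J. Control}, \textbf{12}: 268--285 (1974).

\bibitem{RW} R.T. Rockafellar and R.J.-B. Wets, \emph{Variational Analysis}, Springer, 1998.

\end{thebibliography}
\end{document}
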